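# Target Identification in Offline Imitation Learning Without Positive Dynamics: A Complete Criterion and a Threshold at Three Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Kullback–Leibler (KL) regularized imitation target and an auditor who knows the occupancies of several behavior sources but not the dynamics. Anonymous (2027) characterized when these occupancies determine the target, assuming that some compatible transition kernel is strictly positive and that the sources do not span the feasible flows. We give a necessary and sufficient criterion with neither assumption. An associated divergence, computed by two convex programs, bounds the diameter of the set of compatible targets from above and below. For two sources, the criterion can always be constructed in deterministic polynomial time. For three sources, constructing it is polynomial-time equivalent to symbolic determinant identity testing, even with two actions and a fixed discount. Under the original assumptions we also strengthen the conclusion: the compatible targets form either one point or a full-dimensional part of an explicit topological sphere. All results concern exact source occupancies.

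## 1 Introduction

Many offline imitation methods turn contrasting demonstrations into a score and maximize it under a KL penalty on the occupancy (Jang et al., 2023). The maximizer, called the *target*, depends on the dynamics. Anonymous (2027) asked when all kernels that reproduce the source occupancies have the same target. Their Theorem 5.1 says that this happens exactly when the unconstrained maximizer is an affine combination of the sources. It assumes a rank condition, called underspanning, and a compatible kernel under which every transition has positive probability.

The second assumption excludes common environments. If a start state is never re-entered, the source frequencies reveal this, and every compatible kernel has a zero column. Similarly, suppose that the left door always leads to one wing of a building and the right door to another. Two sources with sufficiently different preferences can force this structure on every compatible kernel. Anonymous (2027, Appendix B.1) note that their converse can fail when there are such zeros, and leave that case uncharacterized.

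We settle it. Forced zeros divide the unknown transitions into blocks. Each block can restrict both the target and its Lagrange multiplier, and a short iteration determines which multiplier restrictions apply. With two sources, the blocks account for all the freedom in the dynamics. With three, cycles of blocks can force distant transition probabilities to be equal, which is enough to encode any symbolic determinant. The contributions are as follows.

- **A complete criterion.** We characterize identification for any number of sources, without kernel positivity or underspanning, and bound the ambiguity on both sides (Theorem 5.1).
- **A threshold in the number of sources.** The criterion is constructible in deterministic polynomial time for two sources. From three on, constructing it is equivalent to symbolic determinant identity testing (Theorem 5.4).
- **The dimension of the ambiguity.** Under the earlier assumptions, we determine the exact dimension of the set of compatible targets (Theorem 5.5).

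## 2 Related Work

The closest result is Theorem 5.1 of Anonymous (2027). We adopt its model, its use of intersections of feasible sets and normal spaces, and its rank-one perturbation argument. Intersections of potential-shaping spaces also govern reward identification and transfer (Cao et al., 2021; Schlaginhaufen & Kamgarpour, 2023). Batra (2026) classifies kernels with the same optimal actions for all rewards, whereas we fix one objective. Li (2026, Appendix A.4) gives a row-space criterion for linear queries of an unknown kernel, whose converse again assumes a positive solution.

Forced zeros are well understood in martingale transport, both on the line (Beiglböck & Juillet, 2016; Beiglböck et al., 2017) and in higher dimension (De March & Touzi, 2019). Proposition 5.3 and Lemma A.2 are finite versions of those results. Our iteration is a form of the first Wong sequence, and the tractability of matrix spaces spanned by rank-one matrices is known (Lovász, 1989; Ivanyos et al., 2015). We show when source-compatible kernels have this structure and what it implies for the target. Markov chains with shared parameters can encode polynomials (Junges et al., 2021). In our reduction the sharing cannot be declared and must be enforced by three occupancies.

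## 3 Preliminaries

**MDP and sources.** A finite Markov decision process has state set $\mathcal S$, pair set $\mathcal E=\mathcal S\times\mathcal A$, known initial law $\mu_0$ and known discount $\gamma\in(0,1)$. Put $S=|\mathcal S|$ and $E=|\mathcal E|$. Let $B\in\mathbb R^{S\times E}$ sum over actions. For a row-stochastic $P\in\mathbb R^{E\times S}$, write

$$A_P=B-\gamma P^\top,\qquad b=(1-\gamma)\mu_0,\qquad \mathcal C_P=\{p\ge0:A_Pp=b\}.$$

The source occupancies $\rho_0,\dots,\rho_m$ are the columns of $X$. Let $x_e$ be row $e$ of $X$, and put $U=\ker X^\top$ and $d=\operatorname{rank}X-1$. The compatible class is

$$\mathcal K_X=\{P\ge0:P\mathbf 1=\mathbf 1,\ A_PX=b\mathbf 1^\top\}.$$

As in Anonymous (2027), the sources are strictly positive and $\mathcal K_X\neq\emptyset$. Their *affine core* $\mathcal C_X$ consists of the nonnegative vectors in their affine span. *Underspanning* means $d<E-S$.

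**Targets.** A score $f\in\mathbb R^E$, a positive reference $\rho^b$ and a strength $\eta>0$ define the *tilt* $w\propto\rho^be^{\eta f}$, a probability vector. The target under $P$ is

$$\mathcal T^P=\arg\max_{p\in\mathcal C_P}\{p^\top f-\eta^{-1}D_{\rm KL}(p\|\rho^b)\}=\arg\min_{p\in\mathcal C_P}D_{\rm KL}(p\|w).$$

Let $D(w)$ be the $L_1$ diameter of $\{\mathcal T^P:P\in\mathcal K_X\}$. The target is *identified* if $D(w)=0$.

**Shaping.** The shaping space of $P$ is $\mathcal R_P=\operatorname{range}A_P^\top$. Its elements have the form $V(s)-\gamma\sum_{s'}P(s'\mid s,a)V(s')$. For $\xi\in\mathbb R^E$, let $w_\xi$ be the probability vector proportional to $we^\xi$.

## 4 From Source Occupancies to Transition Blocks

The objects in this section depend only on $X$, $\mu_0$ and $\gamma$.

**Possible transitions.** Let $G$ be the set of entries $(e,s)$ that are positive in some compatible kernel. Maximizing each entry by linear programming and averaging the maximizers gives $P_0\in\mathcal K_X$ with support $G$. The affine hull of $\mathcal K_X$ is therefore $P_0+L$, where

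$$L=\{\Delta:\operatorname{supp}\Delta\subseteq G,\ \Delta\mathbf 1=0,\ X^\top\Delta=0\}.$$

Write $\operatorname{Pre}(s)=\{e:(e,s)\in G\}$ for the possible predecessors of $s$.

**Rays and cells.** A *ray* is a maximal set of pairs with proportional rows $x_e$. All pairs in a ray have the same successors in $G$ (Lemma A.2). A *cell* is a maximal set of states with the same nonempty predecessor set. Join a ray to a cell when $G$ contains a transition between them. Let $\kappa$ be the *cycle rank* of this bipartite graph: the number of edges, minus the number of vertices, plus the number of components.

**Blocks.** A *block* $(\mathcal E_k,\mathcal S_k)$ is either a ray with its successors, or the predecessors of a cell with that cell. We discard blocks with $|\mathcal S_k|=1$. Put

$$U_k=\{u\in U:\operatorname{supp}u\subseteq\mathcal E_k\},\qquad H_k=\{h\in\mathbb R^S:\operatorname{supp}h\subseteq\mathcal S_k,\ \mathbf 1^\top h=0\}.$$

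The matrices $uh^\top$ with $u\in U_k$ and $h\in H_k$, over all blocks, span a subspace $L_0\subseteq L$.

Choose a basis $\Delta_1,\dots,\Delta_r$ of a complement of $L_0$ in $L$. Scale it so that the grid

$$\mathcal Q=\Big\{P_0+\sum_{i=1}^r j_i\Delta_i:\ j_i\in\{0,\dots,S\}\Big\}$$

lies in $\mathcal K_X$. Lemma A.3 shows that $r\le\kappa$. When $r=0$, we allow $\mathcal Q$ to consist of any single compatible kernel.

**Pinning.** For $Q\in\mathcal Q$, start with $W=\mathbb R^S$. While some unpinned block satisfies

$$U_k\not\subseteq A_Q^\top W,$$

*pin* that block and replace $W$ by its subspace of vectors that are constant on $\mathcal S_k$. Call the final space $W_Q$. It does not depend on the order of pinning (Lemma A.4). Define

$$\mathcal I=\Big\{p\in\bigcap_{Q\in\mathcal Q}\mathcal C_Q:\ p\perp U_k\text{ for every }k\Big\},\qquad \mathcal N=\bigcap_{Q\in\mathcal Q}A_Q^\top W_Q.\tag{1}$$

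## 5 Theoretical Analysis

We first give the criterion, then determine the cost of constructing it, and finally describe the targets when it fails.

### 5.1 When Is the Target Identified Without Positivity?

The polytope $\mathcal I$ contains the affine core and takes its place. The space $\mathcal N$ contains the changes to the log-tilt that have no effect under any compatible kernel. Define the *identification gap*

$$\epsilon(w)=\inf\{D_{\rm KL}(v\|w_\xi):v\in\mathcal I,\ \xi\in\mathcal N\}.$$

**Theorem 5.1 (Complete source-only identification).** *The sets in Equation (1) satisfy $\mathcal I=\bigcap_{P\in\mathcal K_X}\mathcal C_P$ and $\mathcal N=\bigcap_{P\in\mathcal K_X}\mathcal R_P$. Moreover:*

*(a) For every score, positive reference and strength,*

$$\text{the target is identified}\iff w_\xi\in\mathcal I\ \text{ for some }\xi\in\mathcal N.$$

*In that case the target equals $w_\xi$.*

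*(b) For every $\tau>0$ there is $c=c(X,\mu_0,\gamma,\tau)>0$ such that every tilt with entries at least $\tau$ satisfies*

$$c\sqrt{\epsilon(w)}\le D(w)\le2\sqrt{\epsilon(w)}.$$

*(c) For rational data, linear descriptions of $\mathcal I$ and $\mathcal N$ are computable deterministically in time $(S+1)^\kappa$ times a polynomial in the input length. If there are two sources, or if some compatible kernel is strictly positive, then $\kappa=0$.*

The proof is in Appendix A. Since $(v-\rho_0)^\top\xi=0$ for $v\in\mathcal I$ and $\xi\in\mathcal N$, the gap separates into two convex programs:

$$\epsilon(w)=\min_{v\in\mathcal I}D_{\rm KL}(v\|w)+\inf_{\xi\in\mathcal N}\Big\{\log\sum_ew_e\exp(\xi_e)-\rho_0^\top\xi\Big\}.$$

Anonymous (2027) bound the diameter by $2\sqrt{2D_{\rm KL}(v\|w)}$ for $v\in\mathcal C_X$. The upper bound in (b) is smaller by a factor of at least $\sqrt2$, and it vanishes at every identified target.

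When $\kappa=0$, one compatible model is enough to test identification.

**Corollary 5.2 (A test from one kernel).** *Suppose $\kappa=0$. Choose any $Q\in\mathcal K_X$, put $p=\mathcal T^Q$, and let $V$ solve $\log(p/w)=A_Q^\top V$. The target is identified if and only if both of the following hold:*

1. *For every block, the restriction of $p$ to $\mathcal E_k$ is a linear combination of the restricted sources.*
2. *For every pinned block, $V$ is constant on $\mathcal S_k$.*

**Recovering the earlier theorem.** Suppose $S\ge2$ and some compatible kernel is positive. Then $(\mathcal E,\mathcal S)$ is a block, so $\mathcal I=\mathcal C_X$. The identity $X^\top A_Q^\top V=(b^\top V)\mathbf 1$ and injectivity of $A_Q^\top$ give

$$\dim(U\cap\mathcal R_Q)=S-1,\qquad\text{while}\qquad\dim U=E-d-1.\tag{2}$$

Thus some block is pinned exactly when $d<E-S$. Every block has $\mathcal S_k=\mathcal S$, so $\mathcal N$ then consists of the constants. Part (a) becomes $w\in\mathcal C_X$, which is the fixed-strength criterion of Anonymous (2027).

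**Two sources.** For sources $\rho^+$ and $\rho^-$, the set $G$ has a closed form. Let $y^\pm=(B\rho^\pm-b)/\gamma$ be the next-state laws, and put

$$r_e=\frac{\rho^+_e}{\rho^-_e},\qquad q_s=\frac{y^+_s}{y^-_s},\qquad \phi(t)=\|\rho^+-t\rho^-\|_1-\|y^+-ty^-\|_1.$$

**Proposition 5.3 (Possible transitions for two sources).** *A state with $y_s^-=0$ has no predecessor. Otherwise, let $J_s$ be the closure of the component of $\{\phi>0\}$ containing $q_s$, or $J_s=\{q_s\}$ if $\phi(q_s)=0$. Then $(e,s)\in G$ exactly when $r_e\in J_s$.*

### 5.2 What Changes with a Third Source?

*Symbolic determinant identity testing* (SDIT) asks whether $\det(\Lambda_0+\sum_it_i\Lambda_i)$ is the zero polynomial, given square integer matrices $\Lambda_i$. Random substitution solves it in polynomial time (Schwartz, 1980). A deterministic polynomial-time algorithm would imply circuit lower bounds (Kabanets & Impagliazzo, 2004).

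**Theorem 5.4 (Threshold at three sources).**

*(a) Fix a rational $\gamma\in(0,1)$. From an SDIT instance one can construct, in deterministic polynomial time, an MDP with two actions, three strictly positive rational sources and a rational score $f$ such that*

$$\text{the determinant vanishes identically}\iff f\in\mathcal N\iff\text{the target is identified}.$$

*This holds for every $\eta>0$ and every mixture of the sources as reference.*

*(b) For any number of sources and rational data, $\mathcal I$ is computable in polynomial time. The space $\mathcal N$ is computable in polynomial time with an SDIT oracle, and hence in randomized polynomial time.*

*(c) Part (b) and Theorem 5.1(a,b) remain true when $\mathcal K_X$ is replaced by a nonempty subset defined by further rational linear equations or weak inequalities, with $\mathcal I$ and $\mathcal N$ the corresponding intersections.*

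Removing the factor $(S+1)^\kappa$ from Theorem 5.1(c) is therefore possible if and only if SDIT has a deterministic polynomial-time algorithm. This is already true for three sources. The reduction supplies no support information to the auditor: every zero is forced by the occupancies. Part (c) covers side information such as known zeros or known transition rows. Appendix B contains the proof.

### 5.3 How Large Is the Set of Compatible Targets?

The earlier theorem shows that at least two targets are compatible when $w\notin\mathcal C_X$. Under its assumptions, we can determine the dimension of the whole set. Define

$$\Sigma=\{p>0:\mathbf 1^\top p=1,\ (p-\rho_j)^\top\log(p/w)=0\text{ for }j=0,\dots,m\}.$$

**Theorem 5.5 (Dimension of the ambiguity).** *Suppose $S\ge2$, $d<E-S$, some compatible kernel is strictly positive, and $w\notin\mathcal C_X$. Then $\Sigma$ is an analytic manifold homeomorphic to a sphere of dimension $E-d-2$. The set of compatible targets is the closure of a nonempty open subset of $\Sigma$.*

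For two distinct sources, the target thus has either no degrees of freedom or $E-3$ of the $E-1$ available to a probability vector. The case $E=4$ accounts for the curves in Figure 2a of Anonymous (2027). The proof is in Appendix C.

## 6 An Example with Forced Zeros

Take four states, actions $\mathsf L$ and $\mathsf R$, uniform $\mu_0$ and $\gamma=1/2$. Under the kernel $Q$, action $\mathsf L$ leads uniformly to $\{1,2\}$ and action $\mathsf R$ leads uniformly to $\{3,4\}$. The sources play $\mathsf L$ with probabilities $3/4$ and $1/4$. In the order $1\mathsf L,1\mathsf R,\dots,4\mathsf R$,

$$\rho^+=(15,5,15,5,9,3,9,3)/64,\qquad\rho^-=(3,9,3,9,5,15,5,15)/64.$$

They underspan, since $d=1<4$.

**The blocks.** Here $\phi(1)=1-1=0$ and $q=(3,3,1/3,1/3)$. The ratio $r_e$ exceeds one for $\mathsf L$ and is below one for $\mathsf R$. By Proposition 5.3, $G$ is the support of $Q$.

The spaces $U_k$ together span the vectors $\delta_{1a}-\delta_{2a}$ and $\delta_{3a}-\delta_{4a}$, where $\delta$ denotes a coordinate vector. For $\xi\in\mathcal R_Q$, the difference $\xi(s,\mathsf L)-\xi(s,\mathsf R)$ does not depend on $s$. No nonzero element of any $U_k$ has this property, so all blocks are pinned. Hence $W_Q=\{V:V_1=V_2,\ V_3=V_4\}$.

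**The identified tilts.** Call a vector symmetric if it is invariant under each of the swaps $1\leftrightarrow2$ and $3\leftrightarrow4$. Corollary 5.2 requires $p$ and $V$ to be symmetric, which makes $w$ symmetric. Conversely, if $w$ is symmetric, uniqueness makes $p$ and $V$ symmetric. The target is therefore identified exactly when $w$ is symmetric. This is a three-dimensional family of tilts, whereas $\mathcal C_X$ is a segment.

**The conditional score.** Let $\pi^\pm$ be the source policies and $d^\pm$ their state marginals. For $f=\log(\pi^+/\pi^-)$, $\rho^b=\rho^-$ and $\eta=1$, the tilt is $d^-\pi^+$. It is infeasible under every compatible kernel, because $\pi^+$ induces $d^+\ne d^-$. It is also symmetric, so its target is identified. Forced zeros can thus remove the ambiguity that conditioning creates under positive dynamics (Anonymous, 2027, Corollary 5.3).

## 7 Conclusion

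Source occupancies identify a KL-regularized target exactly when a shaping term common to all compatible kernels moves the tilt into their common feasible set. We constructed both objects for arbitrary positive sources, in polynomial time for two, and showed that three make the construction equivalent to SDIT. The running times concern the linear descriptions in Equation (1); evaluating the gap for a particular tilt is a numerical convex problem. The constant in the lower diameter bound depends on the instance, and we do not treat estimated occupancies.

## References

Anonymous. Target identification in offline imitation learning: The effect of state conditioning. ICLR submission, 2027.

N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 2016.

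M. Beiglböck, M. Nutz, and N. Touzi. Complete duality for martingale optimal transport on the line. *Annals of Probability*, 2017.

H. Cao, S. N. Cohen, and Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

H. De March and N. Touzi. Irreducible convex paving for decomposition of multidimensional martingale transport plans. *Annals of Probability*, 2019.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

G. Ivanyos, M. Karpinski, Y. Qiao, and M. Santha. Generalized Wong sequences and their applications to Edmonds' problems. *Journal of Computer and System Sciences*, 2015.

Y. Jang, G.-H. Kim, J. Lee, S. Sohn, B. Kim, H. Lee, and M. Lee. SafeDICE: Offline safe imitation learning with non-preferred demonstrations. *NeurIPS*, 2023.

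S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences*, 2021.

V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 2004.

F. Li. Observable-aligned learning: Estimation under distributional and dynamical constraints. arXiv:2612.05448, 2026.

L. Lovász. Singular spaces of matrices and their application in combinatorics. *Boletim da Sociedade Brasileira de Matemática*, 1989.

M. Mahajan and V. Vinay. Determinant: Combinatorics, algorithms, and complexity. *Chicago Journal of Theoretical Computer Science*, 1997.

A. Schlaginhaufen and M. Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. *ICML*, 2023.

J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 1980.

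# Appendix

**Appendix roadmap.** Appendix A proves the criterion and its two-source form. Appendix B gives the reductions to and from SDIT. Appendix C proves the dimension theorem.

## A Proof of the Identification Criterion

**Proof strategy.** We show that block perturbations span $L$ up to $\kappa$ directions. Pinning handles the block perturbations, and polynomial interpolation handles the remaining directions. Optimality conditions then give the criterion.

### A.1 Optimality conditions

Apart from analyticity, the following facts appear in Anonymous (2027, Appendix B.1).

**Lemma A.1.** *Let $P\in\mathcal K_X$. Then $A_P^\top$ is injective and $\mathbf 1\in\mathcal R_P$. A vector $p$ equals $\mathcal T^P$ if and only if*

$$p\in\mathcal C_P,\qquad p>0,\qquad\log(p/w)\in\mathcal R_P.$$

*The target and its multiplier $V$ depend analytically on $(P,w)$.*

*Proof.* If $A_P^\top V=0$, then $\|V\|_\infty\le\gamma\|V\|_\infty$, so $V=0$. Also $A_P^\top\mathbf 1=(1-\gamma)\mathbf 1$, so $\mathcal C_P$ consists of probability vectors.

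At a feasible point with a zero entry, the KL objective has derivative $-\infty$ toward $\rho_0$. Its unique minimizer is therefore positive, and the Lagrange condition is necessary and sufficient.

The multiplier solves $A_P(w\exp(A_P^\top V))=b$. The Jacobian in $V$ is $A_P\operatorname{diag}(p)A_P^\top$, which is positive definite. The analytic implicit function theorem applies. □

### A.2 The structure of compatible perturbations

**Lemma A.2 (Exchange).**

1. *If $x_e$ is a nonnegative combination of the rows indexed by $\operatorname{Pre}(s)$, then $e\in\operatorname{Pre}(s)$.*
2. *If one vector is a strictly positive combination of the rows indexed by $\operatorname{Pre}(s)$, and also of those indexed by $\operatorname{Pre}(s')$, then these two sets are equal.*

*Proof.* Let $\alpha,\beta\ge0$ be supported on $\operatorname{Pre}(s)$ and $\operatorname{Pre}(s')$, with $X^\top\alpha=X^\top\beta$. For small $\varepsilon>0$, the matrix

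$$P_0+\varepsilon(\beta-\alpha)(\delta_s-\delta_{s'})^\top$$

is a compatible kernel. Its support lies in $G$, so $\operatorname{supp}\beta\subseteq\operatorname{Pre}(s)$.

For the first claim, take $\beta=\delta_e$ and let $s'$ be any successor of $e$. For the second, take the two given combinations and apply the inclusion in both directions. □

**Lemma A.3.** $\dim L-\dim L_0\le\kappa$.

*Proof.* For $\Delta\in L$ and an edge between a ray $R$ and a cell $C$, put

$$\Theta(\Delta)_{R,C}=\sum_{e\in R}\sum_{s\in C}\rho_0(e)\Delta_{es}.$$

These weights sum to zero at every ray because $\Delta\mathbf 1=0$. They sum to zero at every cell because $\rho_0^\top\Delta=0$. With edges oriented from rays to cells, $\Theta(\Delta)$ is a circulation. Circulations form a space of dimension $\kappa$, so it suffices to prove $\ker\Theta=L_0$.

Each generator $uh^\top$ of $L_0$ lies in $\ker\Theta$. For a ray block this follows from $\rho_0^\top u=0$, and for a cell block from $\mathbf 1^\top h=0$.

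Conversely, suppose $\Theta(\Delta)=0$. Choose a representative $e_R$ in each ray. For every other $e\in R$, subtract from $\Delta$ the matrix

$$\Big(\delta_e-\frac{\rho_0(e)}{\rho_0(e_R)}\delta_{e_R}\Big)\Delta_{e,\cdot}.$$

This matrix is zero or a generator for the block of $R$. Afterwards only representative rows can be nonzero, and $\Theta$ is still zero. Hence every row sums to zero over each cell.

The part of the remaining matrix in the columns of one cell now has its columns in $U_k$ and its rows in $H_k$. It therefore lies in $L_0$; for a one-state cell it is zero. Columns outside all cells vanish, so $\Delta\in L_0$. □

**Proof of Proposition 5.3.** Since $y^\pm=P_0^\top\rho^\pm$, a state has no predecessor exactly when $y_s^-=0$. For any other state, let $J'_s$ be the convex hull of $\{r_e:e\in\operatorname{Pre}(s)\}$. The number $q_s$ is a strictly positive average of these ratios, so it lies in the relative interior of $J'_s$.

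Each row of $X=[\rho^-,\rho^+]$ is a positive multiple of $(1,r_e)$. Lemma A.2 gives two conclusions. First, $(e,s)\in G$ exactly when $r_e\in J'_s$. Second, if the relative interiors of $J'_s$ and $J'_{s'}$ meet, then $s$ and $s'$ lie in the same cell.

Now

$$\phi(t)=\sum_s\Big[\sum_e(P_0)_{es}\rho^-_e|r_e-t|-\Big|\sum_e(P_0)_{es}\rho^-_e(r_e-t)\Big|\Big].$$

Term $s$ is nonnegative, and it is positive exactly when $t$ is interior to $J'_s$. These interiors are equal or disjoint, so the nonempty ones are the components of $\{\phi>0\}$. By the second conclusion, a one-point interval $J'_s$ lies in none of them. Thus $J'_s=J_s$. □

### A.3 Correctness of pinning

We use the formula $A_P=B-\gamma P^\top$ also for matrices $P$ with negative entries.

**Lemma A.4.** *For $Q\in\mathcal K_X$,*

$$\xi\in A_Q^\top W_Q\iff\operatorname{rank}[A_P^\top,\xi]\le S\ \text{ for every }P\in Q+L_0.$$

*Proof.* Let $V\in W_Q$, $u\in U_k$ and $h\in H_k$. If block $k$ is pinned, then $uh^\top V=0$. Otherwise $uh^\top V\in U_k\subseteq A_Q^\top W_Q$. Hence

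$$A_P^\top W_Q\subseteq A_Q^\top W_Q\qquad(P\in Q+L_0).$$

If $A_P^\top$ is injective, these spaces have equal dimension and coincide. If it is not injective, the rank inequality is automatic. This proves the forward implication.

Conversely, assume the rank inequality. For $P$ near $Q$ in $Q+L_0$, the map $A_P^\top$ is injective, so $\xi=A_P^\top V_P$ for a unique $V_P$. We show by induction that, at each stage of pinning, $V_P\in W$ throughout an open neighborhood of $Q$. This is clear for $W=\mathbb R^S$.

Suppose block $k$ is pinned next, and choose $u\in U_k\setminus A_Q^\top W$. Linear independence is an open condition. After shrinking the neighborhood, we therefore have $u\notin A_P^\top W$ throughout it.

Fix $P$ in the neighborhood and $h\in H_k$. For small $\varepsilon\ne0$, the matrix $P'=P+\varepsilon uh^\top$ is also in the neighborhood. The two representations of $\xi$ give

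$$A_P^\top(V_{P'}-V_P)=\gamma\varepsilon\,(h^\top V_{P'})\,u.$$

The left side belongs to $A_P^\top W$, so both sides vanish. Thus $V_{P'}=V_P$ and $h^\top V_P=0$. As $h$ was arbitrary, $V_P$ is constant on $\mathcal S_k$. This completes the induction, and at the last stage $V_Q\in W_Q$. □

### A.4 Proof of Theorem 5.1 and Corollary 5.2

**The two intersections.** A vector feasible for one compatible kernel is feasible for all exactly when $\Delta^\top p=0$ for every $\Delta\in L$. For block generators this means $p\perp U_k$, since $H_k\neq0$. For $\Delta_1,\dots,\Delta_r$ it means feasibility on $\mathcal Q$. This proves the formula for $\mathcal I$.

Suppose $\xi\in\mathcal R_P$ for every compatible $P$. The minors of order $S+1$ of $[A_P^\top,\xi]$ then vanish on an open subset of $P_0+L$, and hence on all of it. Lemma A.4 gives $\xi\in\mathcal N$.

Conversely, let $\xi\in\mathcal N$ and fix $\Delta\in L_0$. At $P=P_0+\Delta+\sum_it_i\Delta_i$, each minor is a polynomial of degree at most $S$ in $t$. By Lemma A.4 it vanishes on $\{0,\dots,S\}^r$, so it vanishes identically. Injectivity of $A_P^\top$ now gives $\xi\in\mathcal R_P$ for every compatible $P$.

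**Part (a).** By Lemma A.1, $p$ is the target of every compatible kernel exactly when

$$p\in\mathcal I,\qquad p>0,\qquad\log(p/w)\in\mathcal N.$$

Since $\mathcal N$ contains the constants, this is the stated condition. When $\kappa=0$, taking $\mathcal Q=\{Q\}$ and $p=\mathcal T^Q$ gives Corollary 5.2.

**Part (b), upper bound.** Fix $v\in\mathcal I$ and $\xi\in\mathcal N$, and put $\epsilon'=D_{\rm KL}(v\|w_\xi)$. For $p=\mathcal T^P$, the vector $\log(p/w_\xi)\in\mathcal R_P$ is orthogonal to $v-p$. This gives the Pythagorean identity (Csiszár, 1975)

$$\epsilon'=D_{\rm KL}(v\|p)+D_{\rm KL}(p\|w_\xi).$$

By Pinsker's inequality and Cauchy–Schwarz, $\|v-p\|_1+\|p-w_\xi\|_1\le2\sqrt{\epsilon'}$. For two targets $p,p'$, add the triangle inequalities through $v$ and through $w_\xi$. The result is $2\|p-p'\|_1\le4\sqrt{\epsilon'}$. Take the infimum over $v$ and $\xi$.

**Part (b), lower bound.** Write $D=D(w)$. All implied constants depend only on $(X,\mu_0,\gamma,\tau)$. By continuity and compactness, the entries of all targets with $w\ge\tau$ have a common positive lower bound.

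Finite dimensionality gives compatible kernels $P_1,\dots,P_n$ whose feasible sets intersect in $\mathcal I$ and whose shaping spaces intersect in $\mathcal N$. Put $p=\mathcal T^{P_1}$. Comparison with $\mathcal T^{P_i}$ yields

$$\|A_{P_i}p-b\|=O(D),\qquad\operatorname{dist}(\log(p/w),\mathcal R_{P_i})=O(D).$$

Hoffman's bound (1952) states that, for a fixed feasible linear system, the distance to its solution set is at most a constant times the largest constraint violation. It supplies $v\in\mathcal I$ and $\xi\in\mathcal N$ with

$$\|v-p\|=O(D),\qquad\|\xi-\log(p/w)\|=O(D).$$

Since $D\le2$, the vector $w_\xi$ is bounded away from zero and lies within $O(D)$ of $p$. Hence

$$\epsilon(w)\le\sum_e\frac{(v(e)-w_\xi(e))^2}{w_\xi(e)}=O(D^2).$$

**Part (c).** Linear programming and linear algebra produce the blocks and the matrices $\Delta_i$ in polynomial time. There are at most $E+S$ blocks, and every intermediate $W$ has a basis of indicator vectors. Each run of pinning is therefore polynomial in the bit model. By Lemma A.3 there are at most $(S+1)^\kappa$ runs. We form the intersections by retaining only linearly independent equations.

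If a positive compatible kernel exists, there is one cell, so the ray–cell graph is a star.

For two sources, suppose the graph has a cycle. Choose the ray on it with the largest ratio $r^*$. Each of its two neighboring cells on the cycle also meets a ray with a smaller ratio. Their intervals $J_s$ therefore share an open interval just below $r^*$. By the proof of Proposition 5.3 the two cells coincide, a contradiction. Thus $\kappa=0$. □

## B Proof of the Three-Source Threshold

**Proof strategy.** We express a determinant as the value of a program that tosses biased coins. We then construct three sources whose compatible kernels are exactly the choices of coin biases. One state compares the program's value with zero.

### B.1 From determinants to coin programs

A *coin program* is an acyclic graph with a root. A terminal $v$ has a payoff $\sigma_v\in\{-1,0,1\}$. Any other node $v$ has a coin $i$ and successors $v_0,v_1$, possibly equal. For $\theta>0$, define

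$$F_v=\sigma_v\ \text{ at terminals},\qquad F_v=\theta\big(t_iF_{v_1}+(1-t_i)F_{v_0}\big)\ \text{ elsewhere}.\tag{3}$$

Mahajan and Vinay (1997) construct in polynomial time an acyclic graph, with edges labeled by matrix entries or $\pm1$, in which the products of labels along source–sink paths sum to the determinant. Substitute the given affine forms, expand integer coefficients in binary, and subdivide edges. We may then assume that all labels lie in $\{1,-1,t_1,t_2,\dots\}$ and all source–sink paths have the same length $\ell\ge1$. Let $q$ be the largest out-degree.

Keep two copies of each vertex to record the sign accumulated so far. The sink copies are terminals with payoffs $\pm1$. Add a terminal with payoff zero, and simulate each step as follows.

1. Toss a new coin, of bias $t_0$, exactly $q$ times. Select edge $j$ if it exists and only toss $j$ is heads. Otherwise go to the zero terminal.
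2. If the selected label is $t_i$, toss coin $i$, crossing on heads and going to the zero terminal on tails. If it is $\pm1$, toss any coin and cross regardless.

This uses $O(q^2)$ nodes per vertex, and

$$F_{\rm root}=\big(\theta^{q+1}t_0(1-t_0)^{q-1}\big)^\ell\det\Big(\Lambda_0+\sum_{i\ge1}t_i\Lambda_i\Big).$$

Thus $F_{\rm root}(0)=0$, and $F_{\rm root}\equiv0$ exactly when the determinant vanishes identically. Renumber the coins $1,\dots,N$ and the nodes $1,\dots,n$.

### B.2 Construction of the sources

**A polygon.** Put $M=3n+2$. For $0\le j<M$, let

$$\omega_j=\frac{(1-j^2,\,2j)}{1+j^2},\qquad\omega_{j+M}=-\omega_j,$$

with indices modulo $2M$. These rational points lie in cyclic order on the unit circle. *Side $j$* joins $\omega_j$ to $\omega_{j+1}$. Let $\nu_j$ be the linear functional equal to one at both of its ends. Then $|\nu_j|<1$ at every vertex other than $\pm\omega_j$ and $\pm\omega_{j+1}$.

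Label each side $0\le j<M$ with a pair of nodes:

- For a nonterminal $v$, side $3v$ has label $(v_1,v_1)$, and sides $3v\pm1$ have label $(v_0,v_0)$.
- Side $0$ has label (root, zero terminal).
- Every remaining side has label (root, root).

If side $j$ has label $(v,v')$, the vectors $\omega_{3v}$ and $\omega_{3v'+1}$ are independent. Write

$$\omega_j+\omega_{j+1}=\alpha_j\omega_{3v}+\beta_j\omega_{3v'+1}.$$

Both coefficients are nonzero, since the left side is parallel to no vertex. No side $3v$ has label $(v,v)$, so at least one of the two basis vectors has $|\nu_j|<1$. Applying $\nu_j$ gives $|\alpha_j|+|\beta_j|>2$.

**A grid over the polygon.** Let $K\ge2$ be the least integer with $\gamma^{-K}>2N\sum_j(|\alpha_j|+|\beta_j|)$. Choose equally spaced levels

$$1=\lambda_1<\dots<\lambda_{K+2N}=\tfrac12\min_j(|\alpha_j|+|\beta_j|).$$

The grid points are $g_{l,j}=(\lambda_l,\omega_j)\in\mathbb R^3$. Coin $i$ uses the levels $\lambda_i^-=\lambda_{K+2i-1}$ and $\lambda_i^+=\lambda_{K+2i}$. Call the points on these two levels its *ring*, and denote them by $g^-_{i,j}$ and $g^+_{i,j}$. The *mirror image* of $(\lambda,\omega)$ is $(\lambda,-\omega)$.

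**States and actions.** Each state receives a set of grid points, called its *face*. Each of its two actions $e$ receives a vector $z_e=ag$, where $a>0$ and $g$ is a grid point. We say that the action is located at $g$ with weight $a$.

| State | Face | Action vectors |
|---|---|---|
| Square $[i,j]$, for coin $i$ and side $0\le j<M$ labeled $(v,v')$ | $g^\pm_{i,j},\ g^\pm_{i,j+1}$ | $\gamma(\lvert\alpha_j\rvert,\alpha_j\omega_{3v})$ and $\gamma(\lvert\beta_j\rvert,\beta_j\omega_{3v'+1})$ |
| $(v,l)$ with $1\le l<K$ | $g_{l,3v},\ g_{l,3v+1}$ | $\gamma^{l-K}g_{l+1,3v}$ and $\gamma^{l-K}g_{l+1,3v+1}$ |
| $(v,K)$, where $v$ tosses coin $i$ | $g_{K,3v},\ g_{K,3v+1}$ | $g^+_{i,3v}$ and $g^-_{i,3v+1}$ |
| $(v,K)$, where $v$ is terminal | $g_{K,3v},\ g_{K,3v+1}$ | $g_{K,3v}/(1-\gamma)$ and $g_{K,3v+1}/(1-\gamma)$ |

Add the mirror image of every listed state, writing $[i,j+M]$ for that of $[i,j]$. Then add *entry states*, each with an empty face and two mirror-image action vectors, so that:

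- every ring point carries exactly one action, of weight one;
- every level-one point belonging to a face carries total weight $\gamma^{-K}$.

This is possible. The existing weights are mirror symmetric, no ring point has been used twice, and the square actions have total weight below $\gamma^{-K}$.

**The intended kernels.** For $t\in[0,1]^N$, define $P_t$ as follows. An action located at level at most $K$ lies in exactly one face and moves to that state. An action at $g^+_{i,j}$ moves to $[i,j]$ with probability $t_i$ and to $[i,j-1]$ with probability $1-t_i$. At $g^-_{i,j}$ the two probabilities are exchanged.

The inflows $y_s=\sum_e(P_t)_{es}z_e$ do not depend on $t$. They are zero at entry states, and otherwise

$$y_{[i,j]}=(\lambda_i^-+\lambda_i^+,\ \omega_j+\omega_{j+1}),\qquad y_{(v,l)}=\gamma^{l-K-1}(2\lambda_l,\ \omega_{3v}+\omega_{3v+1}),\tag{4}$$

with mirror images at mirror states. The one exception is $(v,K)$ for terminal $v$, where the self-loop changes the factor $\gamma^{-1}$ to $(\gamma(1-\gamma))^{-1}$. Consequently

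$$\sum_az_{s,a}-\gamma y_s=(b_s,0,0).\tag{5}$$

In the four rows of the table, $b_s$ equals, respectively,

$$\gamma(|\alpha_j|+|\beta_j|-\lambda_i^--\lambda_i^+),\qquad2\gamma^{l-K}(\lambda_{l+1}-\lambda_l),\qquad\lambda_i^-+\lambda_i^+-2\lambda_K,\qquad0.$$

All are nonnegative, and $b_s>0$ at entry states.

**The sources.** Write $z_e=(z_e^0,z_e^1,z_e^2)$ and $Z=\sum_ez^0_e$. Summing Equation (5) over states gives $\sum_sb_s=(1-\gamma)Z$. Set $\mu_0(s)=b_s/((1-\gamma)Z)$ and

$$\rho_0=z^0/Z,\qquad\rho_1=(z^0+z^1/2)/Z,\qquad\rho_2=(z^0+z^2/2)/Z.$$

The sources are positive because all levels are at least one. By Equation (5), a kernel is compatible exactly when it has the inflows $y_s$. In particular, every $P_t$ is compatible. For fixed $\gamma$, the construction has polynomial size and bit length.

### B.3 There are no other compatible kernels

**The faces are forced.** Choose $C>\lambda_{K+2N}^2$. For $z_e=a(\lambda,\omega)$, put $\Phi_e=a(\lambda^2+C)$. Each nonempty face lies over some side $j$ and uses equal or consecutive levels $\lambda'\le\lambda''$. For its state $s$, define the linear functional

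$$\ell_s(z)=(\lambda'+\lambda'')z^0+(C-\lambda'\lambda'')\,\nu_j(z^1,z^2).$$

Then

$$\Phi_e-\ell_s(z_e)=a\big[(\lambda-\lambda')(\lambda-\lambda'')+(C-\lambda'\lambda'')(1-\nu_j(\omega))\big].$$

This is nonnegative, and it vanishes exactly when $e$ is located in the face of $s$. Setting $\ell_s=0$ at entry states extends the conclusion to them.

For every compatible $P$,

$$\sum_{e,s}P_{es}\big(\Phi_e-\ell_s(z_e)\big)=\sum_e\Phi_e-\sum_s\ell_s(y_s).$$

The right side is independent of $P$, and the left side is zero at $P_t$. Hence a compatible kernel can send an action only to a state whose face contains its location.

**Each ring has one parameter.** Only ring actions still have a choice. In ring $i$, let $a_j$ and $c_j$ be the probabilities of moving to $[i,j]$ from $g^+_{i,j}$ and $g^-_{i,j}$. Comparing coefficients of $\omega_j$ in Equation (4) gives $a_j+c_j=1$ for every $j$. The first coordinate of the same equation then gives

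$$(a_j-a_{j+1})(\lambda_i^+-\lambda_i^-)=0.$$

All $a_j$ in the ring are therefore equal, and $\mathcal K_X=\{P_t:t\in[0,1]^N\}$.

### B.4 Proof of Theorem 5.4

**Part (a).** For each terminal $v$, let $f=(1-\gamma)\sigma_v$ on the actions of $(v,K)$ and its mirror image. Let $f=0$ elsewhere. Membership $f\in\mathcal R_{P_t}$ means that some $V$ satisfies

$$V(s)=f(s,a)+\gamma\sum_{s'}P_t(s'\mid s,a)V(s')\qquad\text{for both actions at every }s.\tag{6}$$

Take $\theta=\gamma^{K+1}$ in Equation (3). Working backward from the terminals, Equation (6) forces

$$V(v,l)=\gamma^{K-l}F_v(t),\qquad V([i,j])=\gamma^KF_v(t)\ \text{ if side }j\text{ has label }(v,v),$$

with the same values at mirror states. These values satisfy the equations for both actions at all these states. In particular, both actions of $(v,K)$, for nonterminal $v$, reach a square labeled $(v_1,v_1)$ with probability $t_i$, and otherwise one labeled $(v_0,v_0)$.

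At the squares over sides $0$ and $M$, the two actions give $\gamma^KF_{\rm root}(t)$ and $0$. Only entry states lead to these squares. Entry states have no predecessors, and their two actions agree for every mirror-symmetric $V$. Therefore

$$f\in\mathcal R_{P_t}\iff F_{\rm root}(t)=0.$$

This proves the first equivalence.

A source mixture $\rho^b$ is feasible under every $P_t$. By Lemma A.1, $\mathcal T^{P_t}=\rho^b$ exactly when $f\in\mathcal R_{P_t}$. This holds at $t=0$. The target is thus identified exactly when it holds for all $t$.

**Parts (b) and (c).** Let $\mathcal K\subseteq\mathcal K_X$ be the given polytope. Linear programming yields a relative interior point $P_0$ and a basis $\Delta_i$ of its direction space. The common feasible set is $\{p\in\mathcal C_{P_0}:\Delta_i^\top p=0\text{ for all }i\}$.

Scale the basis so that $P(t)=P_0+\sum_it_i\Delta_i\in\mathcal K$ whenever all $t_i\in[0,2S]$. For a rational $\xi$, put $Y(t)=[A_{P(t)}^\top,\xi]$. The vector $\xi$ lies in every shaping space exactly when

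$$\det\begin{pmatrix}I&Y(t)\\Y(t)^\top&0\end{pmatrix}=\pm\det\big(Y(t)^\top Y(t)\big)$$

vanishes identically. After clearing denominators, this is an SDIT instance of degree at most $2S$.

If it is nonzero, use the oracle to fix the variables one at a time to values in $\{0,\dots,2S\}$, keeping it nonzero. This finds a kernel in $\mathcal K$ whose shaping space excludes $\xi$.

Start with $\mathcal R_{P_0}$ and test a basis of the current space. Whenever a basis vector fails, intersect with the shaping space just found. The dimension drops at most $S$ times. Recomputing each basis from the list of kernels keeps bit lengths polynomial.

Finally, the proofs of Theorem 5.1(a,b) use only the two intersections and compactness of the kernel class, so they apply to $\mathcal K$. □

## C Proof of the Dimension Theorem

**Proof strategy.** We describe $\Sigma$ in logarithmic coordinates, and then show that the target map is a submersion into it on a dense open set of kernels.

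**The manifold.** Every target lies in $\Sigma$ by Lemma A.1. For $p\in\Sigma$, subtract the constant $p^\top\log(p/w)$ from $\log(p/w)$. The result is a vector $u\in U$ with $p=w_u$ and $p^\top u=0$. Conversely, every such $u$ gives a point of $\Sigma$.

Since $\mathbf 1\notin U$, the map $u\mapsto w_u$ is an analytic embedding of $U$. It identifies $\Sigma$ with

$$\Sigma'=\{u\in U:g(u)=0\},\qquad g(u)=\sum_ew_eu_e\exp(u_e).$$

Each summand is bounded below, so the coordinates of $u\in\Sigma'$ are bounded above. The equation $\rho_0^\top u=0$ then bounds them below. Thus $\Sigma'$ is compact.

A nonzero $u\in U$ has a positive entry. Hence $g(tu)/t$ increases, with positive derivative, from $w^\top u$ to $+\infty$ as $t$ runs over $(0,\infty)$. The half-line $\{tu:t>0\}$ therefore meets $\Sigma'$ exactly when $w^\top u<0$, and then it does so once and transversally.

At the origin, the differential of $g$ is $u\mapsto w^\top u$. It is nonzero on $U$ because $w\notin\mathcal C_X$. So $\Sigma'$ is a compact analytic hypersurface, and radial projection maps $\Sigma'\setminus\{0\}$ homeomorphically onto an open hemisphere. As the one-point compactification of that hemisphere, $\Sigma'$ is a sphere of dimension $\dim U-1=E-d-2$.

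**A dense set of kernels.** The positive compatible kernels form a connected, relatively open, dense subset of $\mathcal K_X$. On it, $P\mapsto\mathcal T^P$ is analytic, and it is nonconstant by Theorem 5.1 and continuity. Its level sets are therefore nowhere dense.

Let $v^\star$ minimize $D_{\rm KL}(\cdot\|w)$ over $\mathcal C_X$. The set $\mathcal O$ of positive compatible kernels with $\mathcal T^P\notin\{w,v^\star\}$ is open and dense.

Fix $P\in\mathcal O$, and write $p=\mathcal T^P$ and $\log(p/w)=A_P^\top V$. The vector $V$ is nonconstant, since otherwise $p=w$. Also $p\notin\operatorname{range}X$, since otherwise $p\in\mathcal C_X\subseteq\mathcal C_P$ and $p=v^\star$.

**The rank of the differential.** Differentiating in a direction $\Delta\in L$ gives

$$A_P\dot p=\gamma\Delta^\top p,\qquad\dot p/p=A_P^\top\dot V-\gamma\Delta V.$$

If $\dot p=0$, then $\Delta^\top p=0$ and $\Delta V\in\mathcal R_P$. Conversely, these two conditions put $\dot p$ in $\ker A_P$ and $\dot p/p$ in its orthogonal complement. Then $\sum_e\dot p_e^2/p_e=0$. The differential thus has the same kernel, and hence the same rank, as

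$$\Psi:\Delta\mapsto(\Delta^\top p,\ \Delta V+\mathcal R_P).$$

Positivity gives $uh^\top\in L$ for all $u\in U$ and $h\perp\mathbf 1$. Fixing $u$ with $u^\top p=1$ and varying $h$ shows that the first component of $\Psi$ has rank $S-1$.

Next fix $h$ with $h^\top V=1$ and vary $u\in U$ subject to $u^\top p=0$. The images are $(0,u+\mathcal R_P)$. By Equation (2), they span at least $(\dim U-1)-(S-1)$ further dimensions. Hence $\operatorname{rank}\Psi\ge\dim U-1=\dim\Sigma$.

The target map is therefore a submersion from $\mathcal O$ into $\Sigma$, and its image is open. By continuity, density of $\mathcal O$ and compactness of $\mathcal K_X$, the set of all compatible targets is the closure of this image. This proves Theorem 5.5. □
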